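# Isolating Ungrouped Units in Panel Data: An Irrepresentable Condition for the Classifier-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classifier-Lasso (C-Lasso) of Su, Shi, and Phillips can leave a unit unclassified. This paper asks when the unclassified units are the ones that belong to no group, allowing such units to form a fixed share of a linear panel. The numbers of groups $K_0$ and regressors $p$ are fixed, and the tuning parameter vanishes more slowly than the individual estimation errors. Apart from a boundary case, some local minimizer is consistent and classifies all group members if and only if an irrepresentable condition holds. The condition comes from Lagrange interpolation at the group slopes. It also characterizes the global minimizer in every design exactly when $\min(p,K_0)\le2$. For these cases, and for collinear group slopes, we obtain the breakdown point in closed form. With equal group sizes and equally spaced slopes it is $2^{-K_0+O(\ln K_0)}$, even if every ungrouped slope lies between the groups. We then propose an adaptive C-Lasso that needs no irrepresentable condition. If the ungrouped slopes have a bounded density and the individual errors are uniformly of order $\sqrt{\ln N/T}$, it tolerates any ungrouped share below one and, suitably tuned, has the oracle property when $N(\ln N)^{p+1}=o(T^p)$. No estimator has that property uniformly when $N/T^p\to\infty$.

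**JEL Classification:** C33, C38, C51

**Key Words:** Breakdown point; Classification; Convergence club; Irrepresentable condition; Lagrange interpolation; Oracle property; Panel structure model

## 1 Introduction

Latent group models offer a compromise between pooling a panel and fitting each unit separately. Their theory usually places every unit in one of a few homogeneous groups. Applications are often less tidy. Studies of growth convergence in the tradition of Phillips and Sul (2007), for instance, allow for countries that join no club. A useful classifier should find the clubs and set these countries aside.

The C-Lasso of Su, Shi, and Phillips (2014, SSP hereafter) seems suited to this task. It penalizes the product of the distances from each individual slope to the group centers, and it classifies a unit only when the estimated slope coincides with a center. SSP suggest in their introduction that the method can separate clubs from divergent units. They also note that the ordinary Lasso needs an irrepresentable condition for consistent selection, and their own theorems impose none. The two observations are related. In their model there are no divergent units, so the penalty is zero at the truth. The Lasso counterpart is a regression whose coefficients are all zero, where the irrepresentable condition is vacuous. What condition does the C-Lasso need once divergent units are present?

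Earlier work falls into two strands. The first concerns departures from exact grouping. K-means estimators (Lin and Ng, 2012; Bonhomme and Manresa, 2015) assign every unit to a group. Nishi (2026) shows that K-means recovers the baseline slopes when some units deviate from them, but with two or more separated groups the basic condition there requires the deviating share to vanish. Duan and Wang (2023) shrink individual parameters toward common centers with a distance penalty, which agrees with the C-Lasso when there is one center. They allow a small share $\epsilon$ of arbitrary outliers, and their error bounds contain a term of order $\epsilon\sqrt{\ln N/T}$. Neither result gives $\sqrt{NT}$ inference with a fixed share of ungrouped units.

The second strand concerns Lasso selection. Zhao and Yu (2006) and Zou (2006) identify the irrepresentable condition, and Zou removes it with adaptive weights. Ollier and Viallon (2017) study it for stratified regressions that are shrunk toward one common value. These criteria are convex. The product penalty is not, and under it every center changes the force exerted on every other center. To our knowledge its behavior with a fixed share of ungrouped units has not been characterized.

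The present paper provides that characterization when the tuning parameter tends to zero but dominates the individual estimation errors. There are four findings.

First, we derive the irrepresentable condition of the C-Lasso. An ungrouped unit pulls on a group center with a force equal to the modulus of a Lagrange interpolation polynomial, or its analogue in higher dimensions. The members must be able to offset the total pull. Up to a boundary case, this is necessary and sufficient for a local minimizer to succeed. The same holds for the global minimizer if there are at most two regressors or at most two groups, and there are counterexamples in every other case.

Second, we compute the breakdown point, exactly in those cases and for collinear group slopes, and within a factor depending only on the number of groups in general. For equally spaced slopes it is exponentially small in the number of groups. The cause is the instability of interpolation at equally spaced nodes, known as the Runge phenomenon.

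Third, fitting spare centers has opposite effects in low and high dimension. With one regressor, enough centers locate every group, however large the ungrouped share. With three or more regressors, an arbitrarily small share of ungrouped units surrounding the groups can drive all centers toward one point.

Fourth, weighting each unit by its number of close neighbors removes the condition in every dimension, provided the ungrouped slopes are diffuse. When they have a bounded density, the weighted estimator has the oracle property under a condition on $(N,T)$ that is best possible up to a logarithmic factor in the Gaussian model.

We borrow several ideas. Paul, Terre, and Fety (2007) minimize a sum of products of squared distances on the line by passing from the roots of a polynomial to its coefficients. For one or two regressors the same step turns the C-Lasso penalty into a least absolute deviations criterion, whose sensitivity to leverage is well known (He, Jurečková, Koenker, and Portnoy, 1990). With one group, our condition for consistency is the classical optimality condition for a geometric median (Kuhn, 1973).

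Section 2 treats the C-Lasso, Section 3 treats its adaptive version, and Section 4 concludes. All proofs are in Appendices A and B.

NOTATION. We write $\|\cdot\|$ for the Euclidean norm and $e(v)=v/\|v\|$ for $v\neq0$. Limits are taken as $(N,T)\to\infty$ jointly unless stated otherwise, and "w.p.a.1" means with probability approaching one. The constant $C$ may change between appearances but does not depend on $(i,N,T)$. When $p\le2$ we regard $\mathbb R^p$ as a subset of $\mathbb C$.

## 2 C-Lasso Estimation with Ungrouped Units

### 2.1 The Model and the Estimator

Let
$$y_{it}=\beta_i^{0\prime}x_{it}+\mu_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $x_{it}$ is $p\times1$ and $\mu_i$ is a fixed effect. The units are partitioned into sets $G_0^0,G_1^0,\dots,G_{K_0}^0$ of sizes $N_0,N_1,\dots,N_{K_0}$. For $k\ge1$, the *members* $i\in G_k^0$ have $\beta_i^0=\alpha_k^0$. The *ungrouped* units $i\in G_0^0$ have slopes outside $\{\alpha_1^0,\dots,\alpha_{K_0}^0\}$. In this section slopes are nonrandom and may depend on $(N,T)$.

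Let $b_i$ be the within estimator for unit $i$ and let $H_i=T^{-1}\sum_t\tilde x_{it}\tilde x_{it}'$, where $\tilde x_{it}$ is the demeaned regressor. Up to scale and an additive constant, the penalized least squares (PLS) criterion of SSP with $K$ centers is
$$Q(\boldsymbol\beta,\boldsymbol\alpha)=\sum_{i=1}^N(\beta_i-b_i)'H_i(\beta_i-b_i)+\lambda\sum_{i=1}^Nf_{\boldsymbol\alpha}(\beta_i),\qquad f_{\boldsymbol\alpha}(z)=\prod_{k=1}^K\|z-\alpha_k\|.\tag{2.1}$$
Their penalized GMM criterion has the same form, with $b_i$ the individual GMM estimator and $H_i$ half the Hessian of its criterion. Our results on (2.1) cover both.

All $\beta_i$ and $\alpha_k$ range over the ball $\mathcal B=\{z:\|z\|\le R\}$. Given a minimizer, let $\hat G_k=\{i:\hat\beta_i=\hat\alpha_k\}$ and let $\hat G_0$ collect the remaining units. We take $K=K_0$ except in Section 2.5.

ASSUMPTION A1. (i) *$p$ and $K_0$ are fixed and $\max_i\|\beta_i^0\|\le R-1$. There are constants $\underline\tau,\underline d>0$ such that $N_k\ge\underline\tau N$ for $k\ge1$ and $\|\alpha_k^0-\alpha_l^0\|\ge\underline d$ for $k\ne l$.*

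(ii) *W.p.a.1 the eigenvalues of all $H_i$ lie in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$.*

(iii) *$\lambda\to0$ and $\max_i\|b_i-\beta_i^0\|=o_P(\lambda)$.*

(iv) *For every sequence $\delta_{NT}\to0$, only $o(N)$ ungrouped slopes lie within $\delta_{NT}$ of a group slope.*

Under sub-Gaussian tails the maximum in A1(iii) is $O_P(\sqrt{\ln N/T})$. The choice $\lambda\propto T^{-1/3}$ is then admissible if $\ln N=o(T^{1/3})$. The assumption excludes $\lambda\propto T^{-1/2}$, which SSP allow. Some such restriction is unavoidable: by Lemma A.1 below, all members of a group can be classified together only if their $b_i$ lie within $O(\lambda)$ of one another. A1(iv) keeps ungrouped units from accumulating at a group slope. It does not require them to be separated from the groups, and they may be a majority of the panel.

**Definition 1. (Isolation)** A sequence of local minimizers is *consistent* if, after relabeling, $\max_k\|\hat\alpha_k-\alpha_k^0\|=o_P(1)$. It is *isolating* if, in addition, w.p.a.1 $G_k^0\subset\hat G_k$ for all $k\ge1$.

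For an isolating sequence, $\hat G_0\subset G_0^0$ w.p.a.1. By Lemma A.1 and A1(iv), $\hat G_0$ contains all but $o_P(N)$ of the ungrouped units. If their slopes stay a fixed distance from the group slopes, then $\hat G_0=G_0^0$ w.p.a.1.

### 2.2 The Irrepresentable Condition

For $k=1,\dots,K_0$ define
$$c_k=\prod_{l\ne k}\|\alpha_k^0-\alpha_l^0\|,\qquad L_k(z)=\frac1{c_k}\prod_{l\ne k}\|z-\alpha_l^0\|,\qquad r_k=\sum_{j\in G_0^0}L_k(\beta_j^0)\,e(\beta_j^0-\alpha_k^0).$$
When $p\le2$, $L_k$ is the modulus of the $k$th Lagrange polynomial for the nodes $\alpha_1^0,\dots,\alpha_{K_0}^0$. The vector $r_k$ is the total pull of the ungrouped units on center $k$. With $S_k=\sum_{i\in G_k^0}H_i$, set
$$\theta=\max_k\frac{\|r_k\|}{N_k},\qquad\kappa=\max_k\max_{i\in G_k^0}\|H_iS_k^{-1}r_k\|.\tag{2.2}$$
The vectors $H_iS_k^{-1}r_k$ sum to $r_k$ over $i\in G_k^0$. Hence $\theta\le\kappa$, with equality if $H_i$ is constant within groups. We call $\kappa<1$ the *irrepresentable condition*.

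**Theorem 2.1** *Suppose that Assumption A1 holds, and fix $\eta>0$.*

*(i) If $\theta\le1-\eta$, there is a consistent sequence of local minimizers. If $\theta\ge1+\eta$, there is none.*

*(ii) If $\kappa\le1-\eta$ w.p.a.1, every consistent sequence of local minimizers is isolating and satisfies*
$$\hat\alpha_k-\alpha_k^0=\frac{\lambda c_k}{2}S_k^{-1}r_k+o_P(\lambda).\tag{2.3}$$

*(iii) If $\kappa\ge1+\eta$ w.p.a.1, then $P(G_k^0\subset\hat G_k\text{ for all }k\ge1)\to0$ along every consistent sequence of local minimizers.*

REMARK 1. The kink in the penalty lets each member resist a force of at most one. Members share the pull $r_k$ in proportion to their information matrices. Thus $\theta$ decides whether the group as a whole can hold its center, and $\kappa$ decides whether every member stays attached. Neither depends on $\lambda$, so no tuning within A1(iii) repairs a violation.

REMARK 2. Successful classification does not bring the oracle property. If $\|r_k\|/N$ is bounded away from zero, the bias in (2.3) is of exact order $\lambda$. By A1(iii), $\hat\alpha_k$ is then less accurate than every single $b_i$ in the group.

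### 2.3 Global Minimizers

The C-Lasso estimator is a global minimizer of a nonconvex criterion, so Theorem 2.1 settles only its failure. For its success we also use the unsigned index
$$\bar\theta=\max_k\frac1{N_k}\sum_{j\in G_0^0}L_k(\beta_j^0)\ \ge\ \theta .$$

**Theorem 2.2** *Suppose that Assumption A1 holds, and fix $\eta>0$. Every sequence of global minimizers is consistent under any one of the following conditions:*

*(a) $\min(p,K_0)\le2$ and $\theta\le1-\eta$;*

*(b) the group slopes are collinear and $\bar\theta\le1-\eta$;*

*(c) $D\bar\theta\le1-\eta$, where $D\ge1$ is a constant that depends only on $K_0$.*

*For every $p\ge3$ and $K_0\ge3$ there is a design satisfying A1, with $\kappa=\theta=\bar\theta\le0.96$, in which no sequence of global minimizers is consistent.*

REMARK 3. Let $\min(p,K_0)\le2$ and suppose that $\kappa$ has a probability limit different from one. Theorems 2.1 and 2.2 show that *the C-Lasso is isolating if and only if that limit is below one*. The first two simulation designs of SSP have $p=2$, and their application has $K_0=2$. Their third design has collinear group slopes and so falls under (b).

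### 2.4 The Breakdown Point

Fix the group slopes and let the groups have equal sizes. Let $\mathcal D\subset\{\|z\|\le R-1\}$ be a compact convex set with more than one point that contains the group slopes. The *breakdown point* $\epsilon^*$ is the supremum of those $\epsilon$ for which global minimizers are consistent in every design satisfying A1 with $N_0/N\le\epsilon$ and ungrouped slopes in $\mathcal D$. No method can exceed $1/(1+K_0)$, since at that share the ungrouped units can imitate an additional group. Let $M=\max_k\max_{z\in\mathcal D}L_k(z)\ge1$.

**Corollary 2.3** *(i) In general $(1+DK_0M)^{-1}\le\epsilon^*\le(1+K_0M)^{-1}$. If $\min(p,K_0)\le2$ or the group slopes are collinear, then*
$$\epsilon^*=\frac1{1+K_0M}.$$

*(ii) If the group slopes maximize $\prod_{k<l}\|\alpha_k-\alpha_l\|$ over $\mathcal D$, then $M=1$.*

*(iii) If $\mathcal D$ is a segment and the $K_0\ge2$ group slopes are equally spaced on it, endpoints included, then $2^{K_0-3}/K_0^3\le M\le2^{K_0-1}$. Hence $\epsilon^*=2^{-K_0+O(\ln K_0)}$.*

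REMARK 4. The configurations in (ii) are the Fekete points of $\mathcal D$. The contrast between them and equally spaced nodes is classical in interpolation (Trefethen, 2013). Here it becomes a contrast in robustness. On a segment, the same estimator has the best possible breakdown point for one arrangement of the groups and an exponentially small one for another.

REMARK 5. The effect is visible with few groups. DGP 1 of SSP has slopes $(0.4,1.6)$, $(1,1)$, and $(1.6,0.4)$ in proportions $3:3:4$. Add a share $\epsilon$ of units that do not respond to the regressors. Since $L_2(0)=34/9$, we have $\theta=(34/9)\epsilon/\{0.3(1-\epsilon)\}$. Under A1, consistency holds for $\epsilon<27/367\approx7.4\%$ and fails above that value. At the threshold the smallest group still contains almost 28% of the panel.

### 2.5 Changing the Number of Centers

We now let the fixed number of centers $K$ differ from $K_0$. With too few centers, the omitted groups act as ungrouped units. In the scalar case the criterion generically selects a set of groups for which $\theta<1$.

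**Corollary 2.4** *Suppose that Assumption A1 holds with $p=1$, $N_0=0$, fixed group slopes, and $N_k/N\to\tau_k$. Let $1\le K<K_0$. For all $(\tau_1,\dots,\tau_{K_0})$ outside finitely many hyperplanes through the origin, the centers of the global minimizers converge in probability to $K$ distinct true group slopes.*

An underfitted scalar C-Lasso therefore drops groups rather than averaging them. To study spare centers we add a limit condition.

ASSUMPTION A2. *The group slopes are fixed, $N_k/N\to\tau_k$, and the measure that puts mass $1/N$ at each ungrouped slope converges weakly to a measure $\nu$.*

For $p\le2$ and $K\ge K_0$ define
$$\Lambda_k(K)=\inf\Big\{\int|q|\,d\nu:\ \deg q\le K-1,\ q(\alpha_k^0)=1,\ q(\alpha_l^0)=0\text{ for }l\ne k\Big\},$$
where $q$ is a complex polynomial. This is a constrained $L^1$ version of the Christoffel function (Nevai, 1986).

**Theorem 2.5** *Suppose that Assumptions A1–A2 hold, and consider global minimizers with a fixed $K\ge K_0$.*

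*(i) If $p\le2$ and $\Lambda_k(K)<\tau_k$, then $\min_l\|\hat\alpha_l-\alpha_k^0\|=o_P(1)$. If also $\Lambda_k(K)<\tau_k\underline c/\bar c$, then for each $\delta>0$, w.p.a.1, either two centers lie within $\delta$ of $\alpha_k^0$ or all of $G_k^0$ is assigned to one center.*

*(ii) If $p=1$, then $\Lambda_k(K)\to0$ as $K\to\infty$, and $\Lambda_k(K)=O(1/K)$ when $\nu$ has a bounded density. If $p=2$, then $\Lambda_k(K)\to0$ whenever $\alpha_k^0$ lies in the unbounded component of the complement of the support of $\nu$.*

*(iii) Let $p\ge3$. Suppose that $\nu$ is rotation invariant and puts positive mass on $\{\|z\|>\max_k\|\alpha_k^0\|\}$. For each $\delta>0$ and every sufficiently large fixed $K$, $\max_l\|\hat\alpha_l\|\le\delta$ w.p.a.1.*

REMARK 6. With one regressor, enough centers locate every group even if nearly all units are ungrouped. In (iii) the ungrouped share may be arbitrarily small, yet enough centers lose every group with a nonzero slope. Spare centers are thus not a general remedy.

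## 3 Adaptive C-Lasso Estimation

### 3.1 Classification and the Oracle Property

Following the logic of Zou (2006), we reduce the penalty on the units that ought to escape it. No preliminary centers are needed. As in density-based clustering (Ester, Kriegel, Sander, and Xu, 1996), a member can be recognized by its number of close neighbors. Let
$$w_i=\frac1N\#\{j\ne i:\|b_j-b_i\|\le\lambda\}.$$
The *adaptive C-Lasso* is a global minimizer, with $K=K_0$, of
$$Q^w(\boldsymbol\beta,\boldsymbol\alpha)=\sum_{i=1}^N(\beta_i-b_i)'H_i(\beta_i-b_i)+\lambda\sum_{i=1}^Nw_if_{\boldsymbol\alpha}(\beta_i).\tag{3.1}$$
Denote its centers by $\check\alpha_k$. There is no additional tuning parameter.

The benchmark is $\bar\alpha_k=S_k^{-1}\sum_{i\in G_k^0}H_ib_i$. For PLS this is the infeasible within-group estimator that knows the members and discards the ungrouped units. We measure the concentration of the ungrouped slopes by
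$$\omega(s)=\frac1{N^2}\#\{(i,j):i\in G_0^0,\ j\ne i,\ \|\beta_i^0-\beta_j^0\|\le s\}.$$

**Theorem 3.1** *Suppose that Assumptions A1(i)–(iii) hold and $\omega(2\lambda)\to0$. For any $p$ and $K_0$, the adaptive C-Lasso is isolating, and w.p.a.1*
$$\max_k\|\check\alpha_k-\bar\alpha_k\|\le C\lambda\,\omega(2\lambda).$$
*W.p.a.1, every unit assigned to center $k$ has $\|\beta_i^0-\alpha_k^0\|\le C\lambda$.*

Random slopes give the bound a more familiar form.

ASSUMPTION B1. *The $\beta_i^0$ are IID with law $\sum_k\tau_k\delta_{\alpha_k^0}+\psi(z)\,dz$, supported in $\{\|z\|\le R-1\}$. The law may vary with $(N,T)$, but $\psi$ is uniformly bounded, and the $\tau_k$ and the distances between group slopes are bounded away from zero.*

**Corollary 3.2** *Suppose that Assumptions A1(ii)–(iii) and B1 hold. Then the adaptive C-Lasso is isolating, it classifies only $O_P(N\lambda^p)$ ungrouped units, and $\check\alpha_k-\bar\alpha_k=O_P(\lambda^{p+1})$. In particular, $\sqrt{NT}(\check\alpha_k-\bar\alpha_k)=o_P(1)$ if $NT\lambda^{2p+2}\to0$.*

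REMARK 7. Under the last condition $\check\alpha_k$ inherits the limit distribution of $\bar\alpha_k$; for PLS see Remark 3 of SSP. Suppose that $\max_i\|b_i-\beta_i^0\|=O_P(\sqrt{\ln N/T})$. Any $\lambda$ with $\sqrt{\ln N/T}\ll\lambda\ll(NT)^{-1/(2p+2)}$ then works, and such a choice exists when
$$N(\ln N)^{p+1}/T^p\to0.\tag{3.2}$$
The contamination term $\lambda^{p+1}$ is of smaller order than the term $\epsilon\sqrt{\ln N/T}$ of Duan and Wang (2023) with $\epsilon$ fixed, and the ungrouped share need not be small. The gain comes from the bounded density, which they do not assume.

### 3.2 A Lower Bound

The power of $T$ in (3.2) cannot be improved by any method. Consider the Gaussian model in which $\mu_i=0$, the regressors are nonrandom with $\sum_tx_{it}=0$ and $H_i=I_p$, and the $u_{it}$ are IID $N(0,1)$ and independent of the slopes.

**Theorem 3.3** *In the Gaussian model, fix a law satisfying B1 for which $\psi$ is bounded away from zero near $\alpha_1^0$. Suppose that $N/T^p\to\infty$. There is a sequence of laws satisfying B1, obtained by replacing $(\alpha_1^0,\psi)$ with $(\alpha_{1,NT},\psi_{NT})$, such that*
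$$\alpha_{1,NT}\to\alpha_1^0,\qquad\sup_z|\psi_{NT}(z)-\psi(z)|\to0,\qquad\sqrt{NT}\,\|\alpha_{1,NT}-\alpha_1^0\|\to\infty,$$
*and the total variation distance between the two distributions of the panel tends to zero. Hence no estimator of the group slopes is $\sqrt{NT}$-consistent under both.*

REMARK 8. The proof hides a shift of the group slope in a small change of the ungrouped density. Two-point arguments of this kind are used for estimating an empirical null distribution; see Cai and Jin (2010).

## 4 Conclusion

The C-Lasso has an irrepresentable condition, which is vacuous when every unit belongs to a group. With ungrouped units and the tuning in A1, its success depends on how well conditioned Lagrange interpolation is at the group slopes. Neighbor weights remove this dependence when the ungrouped slopes are diffuse, and under a bounded density they restore oracle inference over nearly the widest possible range of sample sizes.

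Our results concern minimizers of the criteria rather than the iterates of a particular algorithm, and Section 3 takes $K_0$ as known. We leave open the boundary cases $\theta\to1$ and $\kappa\to1$, an explicit sharp condition for global minimizers when $p,K_0\ge3$, the effect of spare centers on enclosed groups when $p=2$, and the logarithmic gap in (3.2).

## APPENDIX

By A1 there is a nonrandom $\varepsilon_{NT}\to0$ such that, w.p.a.1, the bounds in A1(ii) hold and $\max_i\|b_i-\beta_i^0\|\le\varepsilon_{NT}\lambda$. Other hypotheses that hold w.p.a.1 or in probability can be added to this event in the same way. We argue deterministically along an arbitrary sequence or subsequence of samples in these events, with arbitrary choices of minimizers. The conclusions then hold uniformly on the events, which gives the probability statements. All order symbols are uniform in $i$.

## A Proof of the Results in Section 2

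Write $f_0=f_{\boldsymbol\alpha^0}$ and $F(\boldsymbol\alpha)=\sum_if_{\boldsymbol\alpha}(\beta_i^0)$. The first two lemmas concern (3.1) with any fixed $K$ and any weights $w_i\in[0,1]$. Unit weights give (2.1).

**Lemma A.1** *(i) Every local minimizer satisfies $\max_i\|\hat\beta_i-b_i\|\le C\lambda$. (ii) Uniformly in $\boldsymbol\alpha\in\mathcal B^K$, $|\min_{\boldsymbol\beta}Q(\boldsymbol\beta,\boldsymbol\alpha)-\lambda F(\boldsymbol\alpha)|\le CN\lambda^2$.*

**Proof.** On $\mathcal B$ the function $f_{\boldsymbol\alpha}$ has Lipschitz constant $C_0=K(2R)^{K-1}$, and $b_i\in\mathcal B$. Moving $\hat\beta_i$ a fraction $s$ of the way to $b_i$ changes the criterion by at most
$$-(2s-s^2)\underline c\|\hat\beta_i-b_i\|^2+s\lambda C_0\|\hat\beta_i-b_i\|.$$
Letting $s\downarrow0$ proves (i). For (ii), the minimum of the $i$th summand of $Q$ lies between $\lambda f_{\boldsymbol\alpha}(b_i)-\lambda^2C_0^2/(4\underline c)$ and $\lambda f_{\boldsymbol\alpha}(b_i)$. Also $f_{\boldsymbol\alpha}(b_i)=f_{\boldsymbol\alpha}(\beta_i^0)+o(\lambda)$. ■

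In particular every $\hat\beta_i$ is interior to $\mathcal B$, and global minimizers of $Q$ satisfy
$$F(\hat{\boldsymbol\alpha})\le\min_{\mathcal B^K}F+CN\lambda.\tag{A.1}$$

**Lemma A.2** *Suppose that A1(i)–(iii) hold, and that either A1(iv) holds or $\sum_{j\in G_0^0}w_j=o(N)$. Fix $k$. Consider local minimizers with $\hat{\boldsymbol\alpha}-\boldsymbol a\to0$, where $\boldsymbol a\in\mathcal B^K$, $a_k=\alpha_k^0$, and the other $a_l$ stay bounded away from $\alpha_k^0$. Put*
$$g(z)=\prod_{l\ne k}\|z-a_l\|,\qquad c=g(\alpha_k^0),\qquad r=\frac1c\sum_{j\notin G_k^0}w_j\,g(\beta_j^0)\,e(\beta_j^0-\alpha_k^0).$$

*(i) $\|r\|\le N_k+o(N)$.*

*(ii) If $G_k^0\subset\hat G_k$, then $\hat\alpha_k-\alpha_k^0=\frac12\lambda cS_k^{-1}r+o(\lambda)$ and $\|H_iS_k^{-1}r\|\le w_i+o(1)$ for $i\in G_k^0$.*

*(iii) If $\|H_iS_k^{-1}r\|\le w_i-\eta$ for all $i\in G_k^0$ and a fixed $\eta>0$, then eventually $G_k^0\subset\hat G_k$.*

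**Proof.** Let $\hat g(z)=\prod_{l\ne k}\|z-\hat\alpha_l\|$. Then $\hat g-g\to0$ uniformly on $\mathcal B$. Near $\alpha_k^0$, $\hat g$ is bounded away from zero and is smooth with bounded gradient. Define
$$\zeta_i=\frac{2H_i(b_i-\hat\alpha_k)}{\lambda\hat g(\hat\alpha_k)}\quad(i\in\hat G_k),\qquad\zeta_i=w_i\,e(\hat\beta_i-\hat\alpha_k)\quad(i\notin\hat G_k).$$
For $i\in\hat G_k$, moving $\hat\beta_i$ by $h$ changes the criterion by $\lambda\hat g(\hat\alpha_k)(w_i\|h\|-\zeta_i'h)+O(\|h\|^2)$. Hence $\|\zeta_i\|\le w_i$ for every $i$.

Next translate $\hat\alpha_k$ and all $\hat\beta_i$, $i\in\hat G_k$, by a common vector. The penalties of these units remain zero, and the other penalties are differentiable in the translation. The first order condition is
$$\sum_{i=1}^N\hat g(\hat\beta_i)\zeta_i=0.\tag{A.2}$$
Take $\delta_{NT}=(\lambda+\|\hat\alpha_k-\alpha_k^0\|)^{1/2}$. The units outside $G_k^0$ whose slopes are within $\delta_{NT}$ of $\alpha_k^0$ have total weight $o(N)$. For the other units outside $G_k^0$, Lemma A.1 gives $\zeta_j=w_je(\beta_j^0-\alpha_k^0)+o(1)$. Since $\hat g(\hat\beta_i)=g(\beta_i^0)+o(1)$ for all $i$, (A.2) becomes
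$$\sum_{i\in G_k^0}\zeta_i=-r+o(N).\tag{A.3}$$
This proves (i).

From now on $i$ ranges over $G_k^0$. We have
$$2H_i(b_i-\hat\beta_i)=\lambda\{\hat g(\hat\beta_i)\zeta_i+w_i\|\hat\beta_i-\hat\alpha_k\|\nabla\hat g(\hat\beta_i)\},$$
by definition if $i\in\hat G_k$ and by the first order condition for $\beta_i$ otherwise. Put $v=2(\hat\alpha_k-\alpha_k^0)/(\lambda c)$ and $d_i=2(\hat\beta_i-\hat\alpha_k)/(\lambda c)$. Because $b_i-\alpha_k^0=o(\lambda)$,
$$\zeta_i=-H_i(v+d_i)+o(1),\qquad\zeta_i'd_i=w_i\|d_i\|.\tag{A.4}$$
If every $d_i$ is zero, (A.3) and (A.4) give $v=S_k^{-1}r+o(1)$ and $\zeta_i=-H_iS_k^{-1}r+o(1)$. This proves (ii).

For (iii) set $\tilde v=v-S_k^{-1}r$, $h_i=\tilde v+d_i$, and $\tilde\zeta_i=\zeta_i+H_iS_k^{-1}r$. Then
$$\tilde\zeta_i=-H_ih_i+o(1),\qquad\sum_i\tilde\zeta_i=o(N),\qquad\tilde\zeta_i'd_i\ge\eta\|d_i\|.$$
Since $\|\tilde\zeta_i\|\le2$, the first relation gives $h_i=O(1)$. Summing the third and using $d_i=h_i-\tilde v$ yields
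$$\eta\sum_i\|d_i\|+\underline c\sum_i\|h_i\|^2\le o(N)(1+\|\tilde v\|).$$
Now $N_k\|\tilde v\|\le\sum_i\|h_i\|+\sum_i\|d_i\|$, so the right side is $o(N)+o(1)\sum_i\|d_i\|$. Both sums on the left are therefore $o(N)$, and it follows that $\tilde v=o(1)$. For each $i$ we then have
$$\eta\|d_i\|\le\tilde\zeta_i'd_i\le-d_i'H_id_i+o(1)\|d_i\|.$$
This eventually forces $d_i=0$ for all $i\in G_k^0$. ■

**Proof of Theorem 2.1.** Apply Lemma A.2 with $\boldsymbol a=\boldsymbol\alpha^0$ and unit weights. Then $c=c_k$, and $r=r_k$ because $g$ vanishes at the other group slopes. The lemma gives the second claim in (i), as well as (ii) and (iii).

It remains to prove existence. Let $\alpha_k=\alpha_k^0+h_k$ and $|h|=\max_k\|h_k\|$. The quantity $\Delta_k(z)=\|z-\alpha_k\|-\|z-\alpha_k^0\|$ is at most $|h|$ in absolute value. Expanding the product gives, uniformly on $\mathcal B$,
$$f_{\boldsymbol\alpha}(z)=f_0(z)+\sum_kc_kL_k(z)\Delta_k(z)+O(|h|^2).$$
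We have $\Delta_k(\alpha_k^0)=\|h_k\|$. For $z\ne\alpha_k^0$, convexity gives $\Delta_k(z)\ge-e(z-\alpha_k^0)'h_k$. Hence
$$F(\boldsymbol\alpha)-F(\boldsymbol\alpha^0)\ge\sum_kc_k(N_k-\|r_k\|)\|h_k\|-CN|h|^2.$$
If $\theta\le1-\eta$, the right side is at least a positive constant times $N|h|$ on $\{|h|\le\delta\}$, for a small fixed $\delta$. By Lemma A.1(ii), a minimizer of $Q$ subject to $|h|\le\delta$ has $|h|=O(\lambda)$. The constraint is eventually slack, so this is a local minimizer. ■

The global results rest on two interpolation inequalities.

**Lemma A.3** *Let $K=K_0$ and let $\boldsymbol\alpha$ be arbitrary. The following hold for every $z$ that is not a group slope.*

*(i) If $\min(p,K)\le2$, there are vectors $\xi_k$, independent of $z$, such that $c_k\|\xi_k\|\le f_{\boldsymbol\alpha}(\alpha_k^0)$ and*
$$\frac{f_{\boldsymbol\alpha}(z)}{f_0(z)}\ge1+\sum_k\frac{\xi_k'(z-\alpha_k^0)}{\|z-\alpha_k^0\|^2}.\tag{A.5}$$

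*(ii) For every $p$,*
$$f_{\boldsymbol\alpha}(z)\ge f_0(z)-D\sum_kL_k(z)f_{\boldsymbol\alpha}(\alpha_k^0),$$
*where $D$ depends only on $K$. One may take $D=1$ if the group slopes are collinear.*

**Proof.** (i) For $p\le2$, let $P(z)=\prod_k(z-\alpha_k)$ and $P_0(z)=\prod_k(z-\alpha_k^0)$. Lagrange interpolation of $P-P_0$, which has degree below $K$, gives
$$\frac{P(z)}{P_0(z)}=1+\sum_k\frac{\xi_k}{z-\alpha_k^0},\qquad\xi_k=\frac{P(\alpha_k^0)}{\prod_{l\ne k}(\alpha_k^0-\alpha_l^0)}.\tag{A.6}$$
The modulus of the left side is at least its real part, which is (A.5). For $K=1$, take $\xi_1=\alpha_1^0-\alpha_1$ and use the Cauchy–Schwarz inequality.

For $K=2$ and any $p$, let $\Gamma$ be a linear map from $\mathbb R^p$ to real symmetric $m\times m$ matrices such that $\Gamma(v)^2=\|v\|^2I_m$. Such a Clifford representation exists with $m=2^p$. Each $\Gamma(v)$ is $\|v\|$ times an orthogonal matrix. Put $X_k=\Gamma(z-\alpha_k^0)$ and $A_k=\Gamma(\alpha_k^0-\alpha_k)$. There are an orthogonal matrix $U$ and a scalar $s$, both independent of $z$, with
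$$A_1UA_2=s\,\Gamma(\alpha_1^0-\alpha_2^0)=s(X_2-X_1).$$
Indeed, take $U$ proportional to $A_1^{-1}\Gamma(\alpha_1^0-\alpha_2^0)A_2^{-1}$, or take $U=I_m$ and $s=0$ if some $A_k$ is zero. Then
$$W:=X_1^{-1}(X_1+A_1)\,U\,(X_2+A_2)X_2^{-1}=U+X_1^{-1}(A_1U+sI_m)+(UA_2-sI_m)X_2^{-1}.$$
The first expression shows that $W$ is $f_{\boldsymbol\alpha}(z)/f_0(z)$ times an orthogonal matrix. Hence $m^{-1}\mathrm{tr}(U'W)\le f_{\boldsymbol\alpha}(z)/f_0(z)$. Since $X_k^{-1}=\Gamma(z-\alpha_k^0)/\|z-\alpha_k^0\|^2$, the second expression shows that $m^{-1}\mathrm{tr}(U'W)$ has the form of the right side of (A.5). If $\xi_k\ne0$, multiply (A.5) by $\|z-\alpha_k^0\|$ and let $z\to\alpha_k^0$ from the direction $\xi_k$. This gives $\|\xi_k\|\le f_{\boldsymbol\alpha}(\alpha_k^0)/c_k$.

(ii) Note that $f_0(z)=c_kL_k(z)\|z-\alpha_k^0\|$, so (i) implies (ii) with $D=1$. If the group slopes are collinear, they lie in a plane with $z$. Projecting the $\alpha_k$ onto this plane does not increase $f_{\boldsymbol\alpha}$ at $z$ or at any group slope. The planar inequality therefore implies the claim with $D=1$.

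In general, translate so that $z=0$. We must show that
$$f_{\boldsymbol\alpha}(0)/f_0(0)\ge1-D\sigma,\qquad\text{where }\sigma=\sum_k\frac{f_{\boldsymbol\alpha}(\alpha_k^0)}{c_k\|\alpha_k^0\|}.$$
The $2K+1$ points $0,\alpha_k,\alpha_k^0$ span at most $2K$ dimensions. A union bound over their pairs, for a uniformly random direction in the span, gives a constant $\gamma=\gamma(K)\in(0,1]$ and a unit vector $\iota$ with $|\iota'(y-\tilde y)|\ge\gamma\|y-\tilde y\|$ for every pair $y,\tilde y$ of these points. Apply (A.6) to the scalars $a_k=\iota'\alpha_k$ and $a_k^0=\iota'\alpha_k^0$. Then
$$s:=\sum_k|\xi_k|/|a_k^0|\le\gamma^{-K}\sigma.$$

We use a root inclusion argument of the Gerschgorin type (cf. Smith, 1970). By (A.6), for $t\in[0,1]$ every zero of $(1-t)P_0+tP$ lies in one of the discs $\{y\in\mathbb C:|y-a_k^0|\le s|a_k^0|\}$. The zeros vary continuously with $t$. After relabeling, $a_k$ and $a_k^0$ thus lie in the same connected component of the union of the discs.

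Suppose that $s\le1/(4K)$. The ratio of any two points of one disc is within $2s/(1-s)\le3s$ of one. Chaining through at most $K$ discs gives
$$|a_k/a_k^0-1|\le(1+3s)^K-1\le6Ks.$$
Hence $\|\alpha_k-\alpha_k^0\|\le6Ks\gamma^{-1}\|\alpha_k^0\|$, and so $f_{\boldsymbol\alpha}(0)/f_0(0)\ge1-6K^2s/\gamma$. If $s>1/(4K)$ the last bound is trivial, since its right side is negative. Take $D=6K^2\gamma^{-K-1}$. ■

**Proof of Theorem 2.2.** Multiply (A.5) by $f_0(z)$ and sum over the ungrouped slopes. This gives
$$\sum_{j\in G_0^0}\{f_{\boldsymbol\alpha}(\beta_j^0)-f_0(\beta_j^0)\}\ge\sum_kc_k\xi_k'r_k\ge-\sum_k\|r_k\|f_{\boldsymbol\alpha}(\alpha_k^0).$$
Use this under (a), and use Lemma A.3(ii) under (b) and (c). Adding the members, we obtain in each case
$$F(\boldsymbol\alpha)-F(\boldsymbol\alpha^0)\ge\eta\sum_kN_kf_{\boldsymbol\alpha}(\alpha_k^0)\quad\text{for all }\boldsymbol\alpha.$$
By (A.1), $f_{\hat{\boldsymbol\alpha}}(\alpha_k^0)=O(\lambda)$ for every $k$. Each of the $K_0$ separated group slopes is therefore approached by one of the $K_0$ centers. This is consistency.

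For the counterexample take $H_i=I_p$ and groups of common size $n$. Place three groups at three vertices of a regular tetrahedron with unit edges and center $0$. Place $\lfloor0.95n\rfloor$ ungrouped units at the fourth vertex $z_0$. Place any remaining groups at $B\iota,2B\iota,\dots,(K_0-3)B\iota$, where $\iota$ is a unit vector, and choose $R$ accordingly. As $B\to\infty$, $L_k(z_0)\to1$ for $k\le3$ and $L_k(z_0)\to0$ for $k>3$. So $\kappa=\theta=\bar\theta\le0.96$ for large $B$.

Let $\boldsymbol\alpha^\dagger$ put the first three centers at $0$ and the others at their true values. The circumradius of the tetrahedron is $\sqrt{3/8}$. After division by $n(K_0-3)!B^{K_0-3}$, the limits of $F(\boldsymbol\alpha^0)$ and $F(\boldsymbol\alpha^\dagger)$ as $n,B\to\infty$ are
$$0.95\qquad\text{and}\qquad3.95\,(3/8)^{3/2}<0.91.$$
For a large fixed $B$, $F(\boldsymbol\alpha^0)-\min F$ is thus at least a positive constant times $N$. Since $F/N$ is Lipschitz, (A.1) rules out consistency. ■

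**Proof of Corollary 2.3.** (i) If $N_0/N\le\epsilon$, then $\bar\theta\le K_0M\epsilon/(1-\epsilon)$. Theorem 2.2 gives the lower bounds. For the upper bound, put all ungrouped units at one point of $\mathcal D$ that is not a group slope and at which some $L_k$ is arbitrarily close to $M$. Then apply Theorem 2.1(i).

(ii) Replacing $\alpha_k^0$ by $z$ multiplies the product of distances by $L_k(z)$.

(iii) Rescale the nodes to $0,1,\dots,n$, where $n=K_0-1$, and index them by their values. Then $c_k=k!(n-k)!$. For $z\in[0,n]$ and $j\ge1$, the $(j+1)$th nearest node is within distance $j$. Hence $L_k(z)\le\binom nk\le2^n$. On the other hand $\prod_{l=0}^n|\frac12-l|\ge(n-1)!/4$, so $L_k(\frac12)\ge\binom nk/(4n^2)$. Finally, $\max_k\binom nk\ge2^n/(n+1)$. ■

Under A2, $F/N$ converges uniformly on $\mathcal B^K$ to
$$F_\infty(\boldsymbol\alpha)=\sum_k\tau_kf_{\boldsymbol\alpha}(\alpha_k^0)+\int f_{\boldsymbol\alpha}\,d\nu.$$
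By (A.1), every limit point of the centers of global minimizers minimizes $F_\infty$.

**Proof of Corollary 2.4.** Minimizing $\sum_k\tau_k|P(\alpha_k^0)|$ over real monic polynomials $P$ of degree $K$ is a least absolute deviations regression with a Vandermonde design of rank $K$. It has a basic solution with $K$ zero residuals. Thus $F_\infty$ is minimized by placing the centers at $K$ true slopes.

Treat the other groups as ungrouped, and define $c_k$, $r_k$, and $\theta$ accordingly. Moving center $k$ by a small $h$ changes $F_\infty$ by $c_k(\tau_k|h|-h\lim r_k/N)$. Hence $|\lim r_k/N|\le\tau_k$. Equality is a homogeneous linear equation in the shares, and it is nontrivial because $\lim r_k/N$ involves only the omitted groups. There are finitely many such equations. Outside them $\lim\theta<1$, and Theorem 2.2(a) applies. ■

**Proof of Theorem 2.5.** (i) Choose a feasible $q$ with $\int|q|\,d\nu<\tau_k$. Let $\boldsymbol a$ minimize $F_\infty$, and let $P$ be the monic polynomial with zeros $\boldsymbol a$. The polynomial $\tilde P=P-P(\alpha_k^0)q$ is monic of degree $K$. It vanishes at $\alpha_k^0$ and agrees with $P$ at the other group slopes. Let $\tilde{\boldsymbol a}$ be the projections of its complex zeros onto the convex set $\mathcal B$. Then $f_{\tilde{\boldsymbol a}}\le|\tilde P|$ on $\mathcal B$, so
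$$F_\infty(\tilde{\boldsymbol a})\le F_\infty(\boldsymbol a)-\Big(\tau_k-\int|q|\,d\nu\Big)|P(\alpha_k^0)|.$$
Hence $P(\alpha_k^0)=0$, which proves the first claim.

For the second, consider a subsequence along which at most one center is within $\delta$ of $\alpha_k^0$ and $\hat{\boldsymbol\alpha}\to\boldsymbol a$. Exactly one component of $\boldsymbol a$, say $a_k$, equals $\alpha_k^0$. Define $c$ and $r$ as in Lemma A.2. By A1(iv), $\nu(\{\alpha_k^0\})=0$, so $r/N$ has a limit $r^*$.

Let $F_t$ be $F_\infty$ with $\tau_k$ replaced by any $t>\Lambda_k(K)$. By the argument above, all minimizers of $F_t$ have a center at $\alpha_k^0$. On such configurations $F_t=F_\infty$, so $\boldsymbol a$ also minimizes $F_t$. Moving $a_k$ by $h$ changes $F_t$ by $c(t\|h\|-r^{*\prime}h)+o(\|h\|)$. Thus $\|r^*\|\le t$, and hence $\|r^*\|\le\Lambda_k(K)$. It follows that
$$\limsup\max_{i\in G_k^0}\|H_iS_k^{-1}r\|\le\frac{\bar c\,\Lambda_k(K)}{\underline c\,\tau_k}<1.$$
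Lemma A.2(iii) completes the argument.

(ii) Let $\ell_k$ be the $k$th Lagrange polynomial for the group slopes. For $p=1$ put $y=(z-\alpha_k^0)/(2R)$ and $q=\ell_k(z)(1-y^2)^m$. Since $\nu(\{\alpha_k^0\})=0$, dominated convergence gives $\int|q|\,d\nu\to0$ as $m\to\infty$.

For a bounded density use $q=\ell_k(z)\{\mathcal T_m(y)/(my)\}^2$, where $\mathcal T_m$ is the Chebyshev polynomial of odd degree $m$. The second factor is a polynomial of degree $2m-2$. It equals one at $y=0$ and is at most $\min\{1,(my)^{-2}\}$ on $[-1,1]$. Hence $\int|q|\,d\nu=O(1/m)$.

For $p=2$, let $E$ be the union of the support of $\nu$ and the bounded components of its complement. The compact set $E\cup\{\alpha_k^0\}$ has connected complement. Runge's theorem says that a function holomorphic near such a set is a uniform limit of polynomials on it. Approximate the function equal to zero near $E$ and one near $\alpha_k^0$, normalize at $\alpha_k^0$, and multiply by $\ell_k$.

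(iii) Let $V$ be uniform on the unit sphere, let $\iota$ be a unit vector, and put
$$J(s)=\mathbb E\ln\|V-s\iota\|=\mathbb E\ln\|sV-\iota\|.$$
The Laplacian of $\ln\|z\|$ is $(p-2)/\|z\|^2>0$, so its spherical means increase strictly with the radius. Thus $J$ is strictly increasing, with $J(0)=0$.

Let $\rho$ be the largest norm on the support of $\nu$, and suppose that $\max_l\|a_l\|\ge\delta$. For $0<s\le\rho$, Jensen's inequality gives
$$\mathbb Ef_{\boldsymbol a}(sV)\ge s^K\exp\sum_lJ(\|a_l\|/s)\ge s^K\exp J(\delta/\rho).$$
With $m_K=\int\|z\|^Kd\nu$, it follows that $F_\infty(\boldsymbol a)\ge m_K\exp J(\delta/\rho)$. On the other hand,
$$F_\infty(\boldsymbol0)\le m_K+\max_k\|\alpha_k^0\|^K=m_K(1+o(1))\quad\text{as }K\to\infty.$$
For large $K$, no such $\boldsymbol a$ minimizes $F_\infty$. ■

## B Proof of the Results in Section 3

**Proof of Theorem 3.1.** Here hats denote a global minimizer of (3.1). Eventually $\max_i\|b_i-\beta_i^0\|\le\lambda/2$. Hence
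$$w_i\ge\frac{N_k-1}N\ge\frac{\underline\tau}2\quad(i\in G_k^0,\ k\ge1),\qquad\sum_{j\in G_0^0}w_j\le N\omega(2\lambda)=o(N).$$
It follows that
$$Q^w(\hat{\boldsymbol\beta},\hat{\boldsymbol\alpha})\le Q^w(\boldsymbol\beta^0,\boldsymbol\alpha^0)\le CN\lambda^2+CN\lambda\omega(2\lambda)=o(N\lambda).$$
Keep only the penalties of the members of $G_k^0$ and use Lemma A.1(i). This gives $f_{\hat{\boldsymbol\alpha}}(\alpha_k^0)\to0$ for every $k$, so the centers are consistent.

Apply Lemma A.2 with $\boldsymbol a=\boldsymbol\alpha^0$. Only ungrouped units contribute to $r$, so $r=o(N)$. Part (iii), with $\eta=\underline\tau/4$, gives $G_k^0\subset\hat G_k$ for all $k\ge1$.

Now return to (A.2). The members of $G_k^0$ contribute exactly $(2/\lambda)S_k(\bar\alpha_k-\hat\alpha_k)$. Members of the other groups sit at other centers and contribute zero. The ungrouped units contribute at most $C\sum_{j\in G_0^0}w_j$ in norm. Therefore
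$$\|S_k(\hat\alpha_k-\bar\alpha_k)\|\le CN\lambda\omega(2\lambda),$$
and the stated bound follows because the eigenvalues of $S_k$ are at least $\underline c\,\underline\tau N$. Finally, $\bar\alpha_k-\alpha_k^0=o(\lambda)$, so the last claim follows from Lemma A.1(i). ■

**Proof of Corollary 3.2.** Conditioning on $\beta_j^0$ in the definition of $\omega$ gives $\mathbb E\,\omega(s)\le Cs^p$. Hence w.p.a.1 $\omega(2\lambda)\le\lambda^{p/2}$, and w.p.a.1 $N_k\ge\tau_kN/2$ for all $k$. The deterministic proof of Theorem 3.1 applies on these events. Markov's inequality gives $\omega(2\lambda)=O_P(\lambda^p)$. It also shows that $O_P(N\lambda^p)$ ungrouped slopes lie within $C\lambda$ of a group slope. ■

**Proof of Theorem 3.3.** Translate so that $\alpha_1^0=0$. The statistics $Z_i=\sqrt T\,b_i$ are sufficient and IID. Each is the sum of $\sqrt T\beta_i^0$ and an independent standard normal vector, whose density we denote by $\phi$.

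Let $\chi$ be a smooth probability density supported in the unit ball, and write $\chi_s(z)=s^{-p}\chi(z/s)$. With $\iota$ a unit vector, put
$$m=(N/T^p)^{1/(4p+8)}\to\infty,\qquad s=m^{-2},\qquad\Delta=mN^{-1/2}\iota\to0.$$
Define
$$\alpha_{1,NT}=\Delta/\sqrt T,\qquad\psi_{NT}(z)=\psi(z)+\tau_1T^{p/2}\{\chi_s(\sqrt Tz)-\chi_s(\sqrt Tz-\Delta)\}.$$
The perturbation of $\psi$ integrates to zero and has support shrinking to the origin. Its absolute value is at most $CT^{p/2}\|\Delta\|s^{-p-1}=C/m$. Hence $\psi_{NT}$ is eventually nonnegative and B1 holds. Also $\sqrt{NT}\|\alpha_{1,NT}\|=m\to\infty$.

The density of $Z_i$ changes by
$$\tau_1\int\{\phi(z-\Delta)-\phi(z)-\phi(z-y-\Delta)+\phi(z-y)\}\chi_s(y)\,dy.$$
The expression in braces is a mixed second difference. The change is therefore bounded in absolute value by
$$\tau_1\|\Delta\|\,s\sup_{\|y\|\le2}\|\nabla^2\phi(z-y)\|.$$
The original density is at least $\tau_1\phi(z)$, and the square of the supremum divided by $\phi(z)$ is integrable. The chi-square divergence for one unit is thus at most $C\|\Delta\|^2s^2=C/(Nm^2)$. For the whole panel it is at most $\{1+C/(Nm^2)\}^N-1\to0$. So the total variation distance tends to zero. ■
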